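# LOCAL REDUCTION OF CONTINUOUS RECURSIVE ESTIMATION TO LINEAR BAYES-CLOSED DESCRIPTIONS

Claude

*Autonomous unpublished manuscript*

Kulhavý showed that a differentiable, Bayes-closed description of the posterior consists essentially of linear functionals of its logarithm. We show that linear descriptions emerge without either closure or differentiability. Let the observations range freely over a path-connected space, and let the log-likelihoods depend on them continuously and span a finite-dimensional space. Consider *any* deterministic recursive algorithm whose memory of $n$ real numbers depends continuously on the data. At each time $t$ beyond a threshold independent of the algorithm, there is a linear description with $n$ entries that has the following property. Around each posterior away from the boundary of the attainable range, a whole ball of its equivalence class, of radius proportional to $t$, is compatible with a single memory content. Locally, therefore, the linear description is at least as good as the algorithm in the worst case, for every loss function. For models of infinite order, the inclusion is proved for finite-dimensional projections. When a whole linear space of log-likelihoods is admitted, the continuous Bayes-closed descriptions are classified globally.

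## 1. INTRODUCTION

An estimator with limited memory has to confuse some posterior densities with others. Kulhavý [1] asked which descriptions of the posterior can be updated exactly from their own values and the new data, and called them *Bayes-closed*. His Result 1 identifies the continuous, Fréchet differentiable ones, up to regular transformations, with collections of linear functionals of the log-posterior. The approach was developed in [2]–[4].

Most practical algorithms lie outside this theorem. The memory of an extended Kalman filter or of a moment-matching recursion depends on the order of the data, so it is not even a function of the true posterior. Its errors may accumulate [5]. The theorem of [1] leaves open whether, by accepting such incoherence, one can make better use of $n$ stored numbers.

Several lines of work bear on this question. Theorems of the Koopman type [6, 7] derive an additive structure from *sufficiency*, that is, when no information is lost. Lee and Toner [8] derive it for smooth gradient learners from *commutativity* of the updates. Topological arguments show that continuous maps to a lower dimension have large fibres [9, 10], but such fibres need not contain anything flat.

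The closest idea comes from the theory of data streams. Ganguly [11] and Li, Nguyen and Woodruff [12] reduced general streaming algorithms to linear sketches; see [13, 14] for limitations and for streams of restricted length. Those reductions concern finitely many memory states and integer updates that later updates can cancel. Here the memory is real-valued, and an observation need not have an inverse.

We prove a reduction for this setting. It assumes no closure, sufficiency, order invariance or differentiability, and it uses only the likelihoods of the given model. The dimension $n$ is preserved, the conclusion is an exact inclusion of sets, and the constants do not depend on the algorithm. We do need continuity and a path-connected observation space, and the reduction is local in the posterior. None of these three restrictions can simply be omitted. As in [1], the statements concern all possible data records, regardless of their probability.

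Section 2 fixes the setting. Section 3 proves the reduction (Result 1) and a version with one description for all large times (Result 2). Section 4 draws the consequences for approximation and decision-making. Section 5 returns to the setting of [1] and classifies the continuous Bayes-closed descriptions. Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Bayes estimation in logarithmic form

Let $r(\theta)$ be a reference density on the parameter space $\Theta$, let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathrm L_2(r)$, and put
$$H=\{f\in \mathrm L_2(r):\langle f,1\rangle=0\}.$$
An observation $z\in Z$, for instance an input–output pair, has a likelihood $m(z;\theta)$ with logarithm in $\mathrm L_2(r)$. Its centred log-likelihood is
$$\ell(z)=\ln m(z;\cdot)-\langle \ln m(z;\cdot),1\rangle\in H .$$
For a *record* $x_t=(z_1,\dots,z_t)$, the Bayes rule gives
$$p(\theta\mid x_t)\propto p(\theta)\exp w(x_t),\qquad w(x_t)=\ell(z_1)+\dots+\ell(z_t). \tag{1}$$

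We assume throughout that:

- $Z$ is a path-connected metric space, and every element of $Z^t$ is an admissible record;
- $z\mapsto\langle h,\ell(z)\rangle$ is continuous for each $h\in H$.

Let $D$ be the closed linear span of the differences $\ell(z)-\ell(z')$. Its dimension is the *order* of the model. For a nonzero finite-dimensional subspace $G\subset D$, with orthogonal projection $P_G$, write
$$\varphi=P_G\ell,\qquad w_G=P_Gw,\qquad \Omega_G=\text{the interior in }G\text{ of }\operatorname{conv}\varphi(Z).$$
The differences of values of $\varphi$ span $G$, so $\Omega_G$ is nonempty.

If the order is finite, we may take $G=D$. Then $w-w_G$ depends on $t$ only, and at a given time **$w_G$ determines the whole posterior**. In general, $w_G$ collects finitely many linear functionals of the log-posterior.

We denote by $B_\rho$ the closed ball of radius $\rho$ about the origin. A *continuum* is a nonempty compact connected set. Sums of sets are Minkowski sums.

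**Example 1.** Let $\Theta=\{1,2,3\}$, with $r$ and the prior uniform. Let $z$ be an angle and $m(z;\theta)\propto\exp\cos(z-2\pi\theta/3)$. Then $D=H$ is a plane, $\ell(Z)$ is a circle about the origin, and $\Omega_D$ is the open disc it bounds.

### 2.2 Schemes and linear descriptions

A *scheme with $n$-dimensional memory*, $n\ge1$, is a recursion
$$s_t=\Phi_t(s_{t-1},z_t)\in\mathbb R^n,\qquad s_0\text{ fixed}, \tag{2}$$
such that $s_t=S_t(x_t)$ is a continuous function of the record. The maps $\Phi_t$ may vary arbitrarily with time. No regularity is required of the rule by which estimates are read from $s_t$.

A *linear description with $n$ entries* is a map
$$\chi(w)=(\langle h_1,w\rangle,\dots,\langle h_n,w\rangle),\qquad h_i\in H. \tag{3}$$
Apart from the constant contributed by the prior, this is the description (18)–(19) of [1]. It is Bayes-closed and is computed by the scheme $s_t=s_{t-1}+\chi(\ell(z_t))$.

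## 3. REDUCTION TO A LINEAR DESCRIPTION

### 3.1 Problem formulation

An observer who knows only that the memory contains $s$ can locate $w_G$ only within the set
$$A_t(s)=\{w_G(x_t):S_t(x_t)=s\}. \tag{4}$$
For a linear description with $h_i\in G$, these sets lie in parallel affine subspaces. We ask: *do the sets (4) of an arbitrary scheme contain large pieces of parallel affine subspaces of codimension at most $n$?*

We first find continua of records that the scheme confuses. Recursion makes their contributions add up. We then show that a sum of many continua contains a large convex set.

### 3.2 Records with a common memory content

For a vector-valued function $f$ on $Z$ and a record $\xi$, let $f[\xi]$ be the sum of $f$ over the entries of $\xi$.

**Lemma 1.** Fix a scheme with $n$-dimensional memory, a record $x$ (possibly empty), an integer $k\ge1$, and paths $\gamma_1,\dots,\gamma_{n+1}$ in $Z$ from $a_0$ to $a_1,\dots,a_{n+1}$. There is a continuum $\mathcal C\subset Z^{(n+1)k}$ of records with entries on these paths such that all the records $(x,\xi)$, $\xi\in\mathcal C$, leave the same memory content.

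Moreover, there are $\xi',\xi''\in\mathcal C$ and $\tau\in\mathbb R^{n+1}$ with $\max_j|\tau_j|=k$ such that
$$\Big|f[\xi']-f[\xi'']-\sum_j\tau_j\big(f(a_j)-f(a_0)\big)\Big|\le4(n+1)\max|f-f(a_0)| \tag{5}$$
for every continuous $f$ from $Z$ to a Euclidean space. The maximum is taken over the paths.

*Proof.* We use the known fact that a continuous map from an $(n+1)$-cube to $\mathbb R^n$ is constant on a continuum meeting two opposite faces [10, Theorem B]. To recall why, cover the image by finitely many open sets of diameter below $\varepsilon$, with no point in more than $n+1$ of them. The components of their preimages form an open cover of the cube with the same multiplicity bound. By Lebesgue's covering theorem, one component meets two opposite faces. Take a Hausdorff limit of the closures of such components as $\varepsilon\to0$.

For $u\in[0,k]^{n+1}$, let $\xi(u)$ have the entries
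$$\gamma_j\big(\min\{1,\max\{0,u_j-i\}\}\big),\qquad j=1,\dots,n+1,\quad i=0,\dots,k-1,$$
in a fixed order. For each $j$, the first $\lfloor u_j\rfloor$ entries equal $a_j$, and all but at most one of the others equal $a_0$. Hence $f[\xi(u)]$ differs from
$$(n+1)kf(a_0)+\sum_ju_j\big(f(a_j)-f(a_0)\big)$$
by at most $2(n+1)\max|f-f(a_0)|$.

Apply the above fact to the memory content after $(x,\xi(u))$. Let $\mathcal C$ be the image under $\xi$ of the resulting continuum. Take its points $u',u''$ on opposite faces, and put $\xi'=\xi(u')$, $\xi''=\xi(u'')$ and $\tau=u'-u''$. □

We call one application of Lemma 1 a *probe*. Probes can be made in succession, by appending any member of the last continuum to $x$ before the next probe. By (2) and induction, all records in $\mathcal C_1\times\dots\times\mathcal C_m$ then leave the same memory content $s$. If $T$ is their length, we obtain
$$\Gamma_1+\dots+\Gamma_m\subset A_T(s),\qquad\Gamma_i=w_G(\mathcal C_i). \tag{6}$$

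### 3.3 Sums of continua

By the Shapley–Folkman theorem, a long sum of uniformly bounded sets is *close* to its convex hull [15]. Banakh, Jabłońska and Jabłoński [16] proved that $N$ continua with linearly independent chords in $\mathbb R^N$ have a sum with nonempty interior. Bounds under a thickness assumption are given in [17]. We need an exact inclusion of a definite size with no assumption on shape, because the scheme controls the shape of the sets $\Gamma_i$.

We use the Steinitz lemma in the form of [18]: *vectors of norm at most 1 with zero sum in a $d$-dimensional normed space can be ordered so that all partial sums have norm at most $d$.*

**Lemma 2.** For any continua $\Gamma_1,\dots,\Gamma_m\subset\mathbb R^N$ there is a set $I$ of at most $30N^5$ indices such that $\Gamma_1+\dots+\Gamma_m$ contains a translate of
$$\frac1{4N}\sum_{i\notin I}\operatorname{conv}(\Gamma_i-\Gamma_i).$$

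*Proof.* Every continuum in $\mathbb R^N$ is a Hausdorff limit of polygonal paths. The assertion passes to such limits along a subsequence on which $I$ is constant and the translation vectors converge. We may therefore assume that $\Gamma_i=\gamma_i([0,1])$ with $\gamma_i$ continuous. Put $\lambda=30N^4$ and
$$Q_i(\sigma_i)=\operatorname{conv}\big(\gamma_i([0,\sigma_i])-\gamma_i([0,\sigma_i])\big).$$
These symmetric convex sets increase continuously with $\sigma_i$.

*Step 1: shortening a few paths.* For $\varepsilon>0$, consider all $\sigma\in[0,1]^m$ satisfying
$$\lambda Q_i(\sigma_i)\subset B_\varepsilon+\sum_jQ_j(\sigma_j)\qquad\text{for all }i. \tag{7}$$
They form a compact set containing $0$. Choose one that maximizes $\sum_i\sigma_i$, and let $\|\cdot\|$ be the norm whose unit ball is the right-hand side of (7).

Let $I=\{i:\sigma_i<1\}$. For $i\in I$, some $d_i\in Q_i(\sigma_i)$ has norm $1/\lambda$. Otherwise $\sigma_i$ could be increased, since doing so only enlarges the right-hand side of (7).

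Choose a basis in the unit ball with the largest absolute determinant. By Cramer's rule, its coordinate functionals $f_1,\dots,f_N$ are bounded by 1 on the ball. Also $\|v\|\le\sum_j|f_j(v)|$ for every $v$. Every signed sum $\sum_{i\in I}\pm d_i$ lies in the ball, so
$$|I|/\lambda=\sum_{i\in I}\|d_i\|\le\sum_j\sum_{i\in I}|f_j(d_i)|\le N .$$

Let $\varepsilon\to0$ along a subsequence on which $I$ is constant and $\sigma$ converges. For the limit $\sigma$, write $Q_i=Q_i(\sigma_i)$. We have
$$\lambda Q_i\subset Q:=\sum_jQ_j\ \text{ for all }i,\qquad \sigma_i=1\ \text{ for }i\notin I,\qquad |I|\le30N^5. \tag{8}$$
It remains to find a translate of $Q/(4N)$ in the sum of the paths. We may assume $Q\ne\{0\}$. Summing the inclusions in (8) then gives $m\ge\lambda$.

*Step 2: assembling nearly straight paths.* Work in the span of $Q$, of dimension $\nu\le N$, and now let $\|\cdot\|$ have unit ball $Q$. The set $Q$ is the convex hull of the compact set
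$$X=\sum_i\big(\gamma_i([0,\sigma_i])-\gamma_i([0,\sigma_i])\big).$$
Choose a basis $e_1,\dots,e_\nu\in X$ with the largest absolute determinant. In its coordinates, $Q\subset[-1,1]^\nu$. Write
$$e_j=\sum_id_{ij},\qquad d_{ij}=\gamma_i(\beta_{ij})-\gamma_i(\alpha_{ij}),\qquad\alpha_{ij},\beta_{ij}\in[0,\sigma_i].$$

The $m$ vectors $(d_{ij}-e_j/m)_{j\le\nu}$ lie in a space of dimension $\nu^2$ and sum to zero. By (8), each of their $\nu$ components has norm at most $2/\lambda$. By the Steinitz lemma we can renumber the paths so that
$$\Big\|\sum_{i\le l}d_{ij}-\frac lm e_j\Big\|\le\frac{2\nu^2}\lambda\qquad\text{for all }l,j. \tag{9}$$

Let $b=\lfloor m/\nu\rfloor$, and let the $j$th group consist of the indices $(j-1)b+1,\dots,jb$. Place a point at $\gamma_i(\alpha_{ij})$ for each $i$ in this group. Move these points one after another along their shortened paths to $\gamma_i(\beta_{ij})$, allowing time $1/m$ for each. Let $\Lambda_j(u)$, $0\le u\le b/m$, be their sum at time $u$. By (8) and (9),
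$$\|\Lambda_j(u)-\Lambda_j(0)-ue_j\|\le\frac{4\nu^2}\lambda+\frac1\lambda+\frac1m\le\frac{6\nu^2}\lambda .$$

*Step 3: filling a cube.* In the coordinates of the basis $e_j$,
$$\sum_j\big(\Lambda_j(u_j)-\Lambda_j(0)\big)=u+\eta(u),\qquad u\in[0,b/m]^\nu,$$
where $\eta$ is continuous and each of its coordinates is bounded by $6\nu^3/\lambda\le1/(5N)$. Also $b/m\ge1/N-1/\lambda\ge9/(10N)$.

For $y\in[1/(5N),7/(10N)]^\nu$, the map $u\mapsto y-\eta(u)$ therefore sends $[0,b/m]^\nu$ into itself. By Brouwer's theorem, $y=u+\eta(u)$ for some $u$. These values of $y$ fill a cube of side $1/(2N)$, which contains a translate of $Q/(4N)$. Fixing one point on each unused path completes the proof. □

A first consequence is that interior values of $w_G$ are attained exactly.

**Lemma 3.** Let $C\subset\Omega_G$ be nonempty and compact. For all sufficiently large $t$, every point of $tC$ equals $w_G(x_t)$ for some record $x_t$.

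*Proof.* Choose $\rho>0$ with $C+B_\rho\subset\Omega_G$. By compactness, $C+B_\rho$ lies in the convex hull of finitely many points $\varphi(a_j)$. Let $\Gamma$ be the image under $\varphi$ of a path through all the $a_j$. Then $\operatorname{conv}(\Gamma-\Gamma)$ is a neighbourhood of $0$. By Lemma 2, for some $m$ the sum of $m$ copies of $\Gamma$ contains a ball $y+B_\kappa$ with $\kappa=\sum_j|\varphi(a_j)|$.

For large $t$ and every $v\in tC$, we have $(v-y)/(t-m)\in C+B_\rho$. Thus $v-y=\sum_j\alpha_j\varphi(a_j)$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=t-m$. Round the $\alpha_j$ up or down to integers with the same sum, and use these as the multiplicities of the observations $a_j$. What remains of $v$ lies in $y+B_\kappa$ and is supplied by $m$ further observations. □

### 3.4 Construction of the linear description

**Result 1.** Under the assumptions of Section 2.1, let $G\subset D$ have finite dimension $N\ge1$, and let $C\subset\Omega_G$ be nonempty and compact. There are $c>0$ and $t_0$, depending only on the model, $G$ and $C$, with the following property.

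For every $n$, every scheme with $n$-dimensional memory and every $t\ge t_0$, there is a linear description $\chi$ with $h_1,\dots,h_n\in G$ such that each $v\in tC$ has a memory content $s$ satisfying
$$\{v'\in G:\ \chi(v')=\chi(v),\ |v'-v|\le ct\}\subset A_t(s). \tag{10}$$

*Proof.* If $n\ge N$, take $h_i$ spanning $G$ and use Lemma 3. Let $n<N$.

Choose $a_0,\dots,a_N$ such that the vectors $e_j=\varphi(a_j)-\varphi(a_0)$ form a basis of $G$, and fix paths $\gamma_j$ from $a_0$ to $a_j$. Until the last paragraph of the proof, use the Euclidean structure in which this basis is orthonormal. With the maximum taken over these paths, put
$$\beta=4N\max|\varphi-\varphi(a_0)|,\qquad k=\lceil2^N(\beta+1)\rceil,\qquad\Delta=Nk+\beta,\qquad\mu=(N\Delta^2)^{-N}.$$

*Step 1: a probe in a new direction.* Let $V\subset G$ be a subspace with $\dim V<N-n$. Take an $(n+1)\times N$ matrix whose rows are orthonormal and orthogonal to $V$. By the Cauchy–Binet formula, some set $J$ of $n+1$ columns gives a determinant of absolute value at least $2^{-N}$. The singular values of this square submatrix are at most 1, so each is at least $2^{-N}$. Hence
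$$\operatorname{dist}\Big(\sum_{j\in J}\tau_je_j,\,V\Big)\ge2^{-N}|\tau|\qquad\text{for all }\tau.$$
Make a probe with the paths $\gamma_j$, $j\in J$. By (5), the chord $d=\varphi[\xi']-\varphi[\xi'']$ satisfies
$$\operatorname{dist}(d,V)\ge2^{-N}k-\beta\ge1,\qquad|d|\le\Delta. \tag{11}$$

*Step 2: rounds of probes.* A *round* consists of $N-n$ successive probes. In each, $V$ is the span of the chords obtained earlier in that round. By (11), the Gram determinant of the chords of a round is at least 1. The matrix $\sum dd^{\mathsf T}$ of the round thus has $N-n$ nonzero eigenvalues with product at least 1. Each is at most $N\Delta^2$, so each is at least $\mu$.

Starting from the empty record, perform $q>30N^5$ rounds. They use $T\le qN^2k$ observations. Apply Lemma 2 to the continua in (6). At least $q'=q-30N^5$ rounds contain no index of $I$. Let $M$ be the sum of the matrices of these rounds.

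Let $V_-$ be spanned by orthonormal eigenvectors belonging to the $n+1$ smallest eigenvalues of $M$. The range of each round matrix has dimension $N-n$, so it contains a unit vector of $V_-$. Each round therefore contributes at least $\mu$ to the trace of $M$ on $V_-$. It follows that the $(n+1)$st smallest eigenvalue of $M$ is at least $q'\mu/N$.

Let $K$ be spanned by orthonormal eigenvectors belonging to the $N-n$ largest eigenvalues, all of which obey this bound. For $|u|\le1$,
$$Mu/\Delta=\sum(d^{\mathsf T}u/\Delta)\,d\in\sum[-d,d],$$
where both sums run over the chords of the retained rounds. Hence the last set contains $K\cap B_{q'\mu/(N\Delta)}$. By Lemma 2, for some $y$,
$$y+(K\cap B_R)\subset\sum_i\Gamma_i\subset A_T(s'),\qquad R=\frac{q'\mu}{4N^2\Delta}, \tag{12}$$
where $s'$ is the common memory content after the probes.

*Step 3: moving the ball to $v$.* Choose $\rho>0$ with $C+B_\rho\subset\Omega_G$. Let $\kappa$ bound both the norm on $C$ and $|\varphi|$ on the paths. Then $|y|\le\kappa T$, and for $v\in tC$ and $T\le t/2$,
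$$\Big|\frac{v-y}{t-T}-\frac vt\Big|\le\frac{4\kappa T}t .$$
Take $q=\lfloor\alpha t\rfloor$, where $\alpha>0$ is so small that $\alpha N^2k\le\min\{1/2,\rho/(4\kappa)\}$. Choose $t_0$ so that, for $t\ge t_0$, we have $q'\ge\alpha t/2$ and Lemma 3 applies to $C+B_\rho$ for all lengths at least $t/2$. Neither choice involves $n$ or the scheme.

There is now a record of length $t-T$ with $w_G=v-y$. Append it to all the records represented in (12). By (2) they still leave a common memory content $s$, so $v+(K\cap B_R)\subset A_t(s)$, with $R\ge\alpha\mu t/(8N^2\Delta)$.

Finally, let $h_1,\dots,h_n$ span the orthogonal complement of $K$ in $G$ for the original inner product. They do not depend on $v$. Equivalence of the two norms on $G$ gives (10). □

**Remark 1.** The number $n$ of entries cannot be lowered in general, since a linear description is itself a scheme. If $\varphi$ is bounded and $n<N$, the radius cannot grow faster than linearly. The hypotheses also matter, as the following cases with $n=1$ and $N\ge2$ show.

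- Without continuity, a bijection $G\to\mathbb R$ stores $w_G$ in one number.
- If $Z$ is finite, as with quantized data, one number can store the whole record.
- Without recursion, one may store $|w_G(x_t)|$, and then the sets (4) contain no segment.

**Example 2.** The ball in (10) cannot in general be replaced by the whole part of the class lying in $tC$. In Example 1, let $s_t=\sum_i f(z_i)$ with $f(z)=\cos z+\sin2z$. No reflection of the circle preserves $f$. By compactness there is $\eta>0$ such that each direction has a parallel chord $[\ell(z),\ell(z')]$ with $|f(z)-f(z')|\ge\eta$.

The average of $|\ell(z_i)-\ell(z)|^2$ over a record equals $2\langle\ell(z),\ell(z)-w/t\rangle$. Thus, for a sufficiently small fixed $\varepsilon>0$, the equality $w=t(1-\varepsilon)\ell(z)$ forces $|s_t/t-f(z)|<\eta/2$. Take $C=(1-\varepsilon)\operatorname{conv}\ell(Z)$. Every linear description with one entry then identifies two points of $tC$ that never share a memory content.

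### 3.5 One description for all large times

The description in Result 1 may depend on $t$ and $G$. Both dependences disappear if an arbitrary fixed radius is sufficient.

**Result 2.** Assume in addition that $Z$ is separable; the order of the model may be infinite. For every scheme with $n$-dimensional memory there is a linear description with $h_1,\dots,h_n\in D$ that has the following property.

Let $G\subset D$ be any nonzero finite-dimensional subspace containing the $h_i$, let $C\subset\Omega_G$ be nonempty and compact, and let $R>0$. For all sufficiently large $t$, each $v\in tC$ has a memory content $s$ satisfying (10) with $R$ in place of $ct$. The threshold for $t$ may now depend on the scheme.

*Proof.* Fix $a_0\in Z$, a countable dense set $Z_0$, and a path from $a_0$ to each point of $Z_0$. Perform an infinite succession of probes in which each choice of $a_1,\dots,a_{n+1}\in Z_0$ and $k\ge1$ occurs infinitely often. Let $d_i=w(\xi_i')-w(\xi_i'')\in D$ be the chord of the $i$th probe, and define the subspace
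$$U=\Big\{h\in D:\sum_i|\langle h,d_i\rangle|<\infty\Big\}.$$

Suppose that $U$ has a subspace $U'$ of dimension $n+1$. By continuity and density, the functionals $h\mapsto\langle h,\ell(a)-\ell(a_0)\rangle$, $a\in Z_0$, separate the points of $D$. So there are $a_1,\dots,a_{n+1}\in Z_0$ and $g_1,\dots,g_{n+1}\in U'$ with
$$\langle g_j,\ell(a_l)-\ell(a_0)\rangle=\delta_{jl}.$$
Apply (5) to $f=(\langle g_j,\ell\rangle)_j$. For probes using these points, the vector $(\langle g_j,d_i\rangle)_j$ differs from $\tau$ by at most a constant independent of $k$. Taking $k$ large, we find infinitely many $i$ for which this vector has norm at least 1. This contradicts $g_j\in U$. Hence $\dim U\le n$, and we take $h_1,\dots,h_n$ spanning $U$.

Let $G\supset U$ have dimension $N$, and let $K$ be the orthogonal complement of $U$ in $G$. For any $i_0$, the set
$$Q^*=\bigcup_{m>i_0}\ \sum_{i_0<i\le m}[-P_Gd_i,P_Gd_i]$$
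is convex and symmetric. Its support function at $h\in G$ is $\sum_{i>i_0}|\langle h,d_i\rangle|$, which is finite only for $h\in U$. By the separation theorem, $K\subset\overline{Q^*}$. Since $0$ is in the relative interior of $Q^*$, we get $K=\frac12K\subset\frac12\overline{Q^*}\subset Q^*$.

Enclosing $K\cap B_{4NR}$ in a polytope in $K$, we see that one of the finite sums in $Q^*$ contains it. As $i_0$ was arbitrary, there are $30N^5+1$ disjoint finite intervals of indices whose sums each contain $K\cap B_{4NR}$.

Apply Lemma 2 to an initial sequence of probes containing all these intervals. One interval avoids $I$. Thus (6) gives $y+(K\cap B_R)\subset A_T(s')$ for some fixed $y$, $T$ and $s'$. For large $t$, Lemma 3 moves this ball to any $v\in tC$, as in Step 3 above. □

## 4. APPROXIMATION AND DECISIONS

In this section the model has finite positive order and $G=D$, so the points of $tC$ represent complete posteriors. Let $L(v,a)$ be any real-valued loss incurred by a decision $a$ when the true posterior is represented by $v$. It may be a posterior expected loss, the error of a point estimate, or a distance from an approximating density.

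**Result 3.** Let the order be finite and positive, let $G=D$, and take $C$, $c$ and $t\ge t_0$ as in Result 1. Given a scheme, let $\chi$ be the description supplied by that result.

(i) Let $\mathcal W\subset tC$ have diameter at most $ct$. For every decision rule $\psi$ acting on the memory there is a rule $\psi'$ acting on $\chi$ such that, for every loss $L$,
$$\sup_{v\in\mathcal W}L\big(v,\psi'(\chi(v))\big)\le\sup_{x_t:\,w_G(x_t)\in\mathcal W}L\big(w_G(x_t),\psi(S_t(x_t))\big). \tag{13}$$

(ii) Let $C$ be convex. Any function of the posterior that can be read exactly from the memory whenever $w_G(x_t)\in tC$ is, on $tC$, a function of $\chi$.

*Proof.* (i) For each value of $\chi$ on $\mathcal W$, choose a point $v\in\mathcal W$ with that value, take $s$ from (10), and put $\psi'(\chi(v))=\psi(s)$. Every $v'\in\mathcal W$ with the same description is produced by a record leaving $s$ in the memory. So each loss on the left of (13) also occurs on the right.

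(ii) By (10), the function agrees at any two points of $tC$ that have the same description and are at most $ct$ apart. For more distant points with the same description, subdivide the segment joining them. □

Since linear descriptions are schemes, part (i) says that the minimax loss on $\mathcal W$ over all schemes with $n$-dimensional memory *equals* the minimax loss over linear descriptions with $n$ entries. The sets $\mathcal W$ are large enough to contain the usual posteriors. If the data are stationary and ergodic and $\varphi(z_1)$ has a mean in $\Omega_D$, take $\mathcal W$ to be $t$ times a small ball about this mean. It almost surely contains $w_G(x_t)$ for all large $t$.

Part (ii) applies, in particular, to a continuous $\mathbb R^n$-valued description that is closed only under the likelihoods of the model, which is Requirement 2 of [1]. Such a description is a scheme, so on $tC$ it is a function of $n$ linear functionals of the log-posterior.

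**Example 3.** Example 2 of [1] observes that the posterior mean on $\{1,2,3\}$ is not Bayes-closed. For the model of our Example 1, we can determine the cost. *The infimum, over all schemes with one-dimensional memory and all output rules, of the worst-case absolute error in the posterior mean at time $t$ tends to $1/2$.*

For the upper bound, write $p_1,p_2,p_3$ for the posterior probabilities. The mean is $2+p_3-p_1$. Store $\ln(p_3/p_1)$ and report $5/2$ or $3/2$ according to its sign.

For the lower bound, apply Result 1 with a small disc $C$ about $0$, and take a unit vector $u$ with $\chi(u)=0$. Let $i$ and $j$ index its largest and smallest entries, so that $u_i-u_j\ge1$, and let $l$ be the third index. Let $v$ be $-\varepsilon t$ times the centred indicator of $l$, with $\varepsilon>0$ fixed so that $v\in tC$. For large $t$, the points $v\pm\sqrt t\,u$ share a memory content. Their posteriors concentrate at $i$ and $j$ respectively, uniformly in $u$. The two means differ by at least $1-o(1)$, so the error for one of them is at least $1/2-o(1)$.

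## 5. COMPLETE CLASSIFICATION OF CONTINUOUS BAYES-CLOSED DESCRIPTIONS

We now admit a whole linear space of updates, in the spirit of Remark 2 of [1]. Let $E\subset H$ be a linear subspace, of any dimension, such that $p(\theta)\exp w$ is integrable for each $w\in E$. Take $Z=E$ and $\ell(z)=z$. A map $F$ on $E$ is then Bayes-closed if
$$F(w)=F(w')\ \Longrightarrow\ F(w+u)=F(w'+u)\quad\text{for all }u\in E.$$

**Result 4.** In this setting the following statements hold.

(i) Let $F$ be any function on $E$ such that $F(w(x_t))$ can be read, at every time, from the memory of a scheme with $n$-dimensional memory. Then $F$ is constant on the cosets of a subspace of codimension at most $n$. If $F$ is continuous with values in a Hausdorff space, it is a function of a linear description with $n$ entries.

(ii) A continuous map $F:E\to\mathbb R^n$ is Bayes-closed if and only if there are integers $a,b\ge0$ and $h_1,\dots,h_{a+b}\in H$, linearly independent as functionals on $E$, such that
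$$F(w)=F(w')\iff\begin{cases}\langle h_i,w-w'\rangle=0,&1\le i\le a,\\ \langle h_i,w-w'\rangle\in\mathbb Z,&a<i\le a+b.\end{cases} \tag{14}$$
If $\dim E\ge n$, the pairs that occur are exactly those with $a+b\le n$ and $(a,b)\ne(0,n)$.

*Proof.* (i) Let $\Pi$ be the group of all $u$ such that $F(w+u)=F(w)$ for every $w\in E$. Restrict the observations to a nonzero finite-dimensional subspace $V\subset E$, and apply Result 1 with $G=V$ and $C=\{0\}$. We get a subspace $K_V$ of codimension at most $n$ in $V$ such that all its sufficiently small elements, including $0$, are produced by records of equal length with a common memory content. Appending an arbitrary observation $w\in E$ shows that these elements belong to $\Pi$. Hence $K_V\subset\Pi$.

Let $K$ be the sum of all subspaces contained in $\Pi$. Then $K\subset\Pi$, and $K$ meets every $(n+1)$-dimensional subspace nontrivially. So its codimension is at most $n$. If $F$ is continuous with Hausdorff values, $\Pi$ is closed in $E$, and by maximality so is $K$. Then $K$ is the common kernel of at most $n$ continuous linear functionals. These extend to $H$ and have the form (3) by the Riesz theorem.

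(ii) Condition (14) clearly implies closure. Conversely, if $F$ is Bayes-closed, then $s_t=F(w(x_t))$ is a scheme and the fibres of $F$ are the cosets of $\Pi$. The closed subgroup $\Pi/K$ of the finite-dimensional space $E/K$ contains no line. It is therefore generated by $b$ linearly independent vectors, for some $b\ge0$. Completing them to a basis and taking coordinate functionals gives (14).

In any representation (14), the common kernel of the $h_i$ in $E$ is $K$, so $a+b\le n$. Moreover, $F$ induces a continuous injection $\mathbb R^a\times\mathbb T^b\to\mathbb R^n$, where $\mathbb T=\mathbb R/\mathbb Z$. For $(a,b)=(0,n)$ its image would be compact and, by invariance of domain, open. This is impossible.

Polar coordinates embed $\mathbb R\times\mathbb T$ in $\mathbb R^2$, so by induction $\mathbb R\times\mathbb T^b$ embeds in $\mathbb R^{b+1}$. Hence $\mathbb R^a\times\mathbb T^b$ embeds in $\mathbb R^n$ for all the remaining pairs. Composing such an embedding with the functionals, the last $b$ taken modulo 1, gives the required $F$. □

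**Remark 2.** Part (ii) removes differentiability from Result 1 of [1] and makes its uniqueness statement precise. If the regular transformations there are understood to be one-to-one, the cases $b>0$ must be added. For example, $(\cos\langle h,w\rangle,\sin\langle h,w\rangle)$ is smooth and Bayes-closed. When $h$ is nonzero on $E$, its fibres are disconnected, unlike those of any linear description.

## 6. CONCLUDING REMARKS

Linear functionals of the log-posterior were singled out in [1] by a requirement of coherence. For path-connected observation spaces and continuous log-likelihoods, they already arise from continuity and recursion:

- in a model of finite order, every scheme is matched locally, at large times and in the worst case, by a linear description of the same dimension;
- in a model of any order with separable $Z$, one description gives the inclusion (10), with any fixed radius and at all large times, in every finite-dimensional projection that retains its entries;
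- when a linear space of updates is admitted, the continuous Bayes-closed descriptions are exactly those in (14).

Several questions remain. The constants $c$ and $t_0$ obtained here deteriorate quickly with $N$, and their correct size is unknown. The records used in (10) may be improbable, so the results do not compare average losses. Finally, we have treated a constant parameter and freely chosen observations. In filtering, the prediction step destroys the additivity (1) on which (6) rests.

## REFERENCES

[1] R. Kulhavý: Recursive Bayesian estimation under memory limitation. Kybernetika *26* (1990), 1–16.

[2] R. Kulhavý: A Bayes-closed approximation of recursive non-linear estimation. Internat. J. Adaptive Control and Signal Processing *4* (1990), 271–285.

[3] R. Kulhavý: Recursive nonlinear estimation: geometry of a space of posterior densities. Automatica *28* (1992), 313–323.

[4] R. Kulhavý: Can approximate Bayesian estimation be consistent with the ideal solution? In: Preprints of the 12th IFAC World Congress, Sydney 1993, 225–228.

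[5] M. Kárný: Approximate Bayesian recursive estimation. Information Sciences *285* (2014), 100–111.

[6] B. O. Koopman: On distributions admitting a sufficient statistic. Trans. Amer. Math. Soc. *39* (1936), 399–409.

[7] O. Barndorff-Nielsen and K. Pedersen: Sufficient data reduction and exponential families. Math. Scand. *22* (1968), 197–202.

[8] T. Lee and W. Toner: Order-invariant online learning forces an exponential family. arXiv:2612.28764, 2026.

[9] P. S. Landweber, E. A. Lazar and N. Patel: On fiber diameters of continuous maps. arXiv:1503.07597, 2015.

[10] M. Dybowski and P. Górka: Chessboard and level sets of continuous functions. arXiv:2406.13774, 2024.

[11] S. Ganguly: Lower bounds on frequency estimation of data streams. In: Proc. of 3rd Internat. Computer Science Symp. in Russia, 2008.

[12] Y. Li, H. L. Nguyen and D. P. Woodruff: Turnstile streaming algorithms might as well be linear sketches. In: Proc. of 46th ACM Symp. on Theory of Computing, 2014.

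[13] J. Kallaugher and E. Price: Separations and equivalences between turnstile streaming and linear sketching. arXiv:1905.02358, 2019.

[14] Jiang, Liu and Yu: Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[15] M. Fradelizi, M. Madiman, A. Marsiglietti and A. Zvavitch: The convexification effect of Minkowski summation. arXiv:1704.05486, 2017.

[16] T. Banakh, E. Jabłońska and W. Jabłoński: The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. Topol. Methods Nonlinear Anal. *54* (2019), 247–256.

[17] S. D. Kominers: An improved bound for sumsets of thick compact sets via the Shapley–Folkman theorem. arXiv:2604.04889, 2026.

[18] V. S. Grinberg and S. V. Sevast'yanov: Value of the Steinitz constant. Functional Anal. Appl. *14* (1980), 125–126.
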